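\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsfonts,amsmath}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\mcl}[1]{\mathcal{#1}}
\newcommand{\mbf}[1]{\mathbf{#1}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\kPI}{k_{\mathrm{PI}}}
\newcommand{\kst}{k_{\mathrm{st}}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\col}{col}
\newtheorem{thm}{Theorem}
\newtheorem{defn}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\title{\LARGE\bf The Exact Margin of a Partial Integral IQC Test for\\ Strictly Hyperbolic PDEs with One Uncertain Parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

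\begin{abstract}
Integral Quadratic Constraints (IQCs) can be tested on a Partial Differential Equation (PDE) by writing the plant and multiplier as Partial Integral Equations (PIEs) and searching for a Partial Integral (PI) storage function. We determine how far this test can be improved by enlarging the multiplier and the storage function. We consider one real constant parameter and a one-dimensional, strictly hyperbolic plant with polynomial coefficients, in its standard PIE representation. The nominal plant is assumed to be exponentially stable and to satisfy a diagonal scaling condition at the boundary. The multiplier may apply any well-posed PIE filter, the same to both loop signals, and the storage function may have arbitrary separable kernels. If the parameter enters through a bounded finite-dimensional channel, the test attains the true stability margin. If it enters through a pointwise, infinite-dimensional channel, the best certified margin is the smaller of the true margin and a number defined by two matrix inequalities. For an explicit pair of transport equations, the IQC stability theorem gives an infinite margin while the certified margin is arbitrarily small. Subdividing or folding the spatial domain does not increase it.
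\end{abstract}

\section{Introduction}
The Integral Quadratic Constraint (IQC) method~\cite{MR} divides robustness analysis into the choice of a multiplier and the verification of an inequality on the nominal system. For Ordinary Differential Equations, the Kalman-Yakubovich-Popov (KYP) lemma makes the second step exact, so that any conservatism is due to the multiplier. For a single real parameter, frequency-dependent scalings remove this conservatism as well~\cite{MSF}, and there are convergent hierarchies of Linear Matrix Inequalities (LMIs)~\cite{Bliman}.

Talitckii, Seiler and Peet~\cite{TSP} carried the method over to Partial Differential Equations (PDEs) whose loop signals are functions of space. They represent the plant and multiplier as Partial Integral Equations (PIEs)~\cite{Peet21} and use a sufficient KYP lemma with a Partial Integral (PI) storage function. In their examples, dynamic multipliers bring the certified intervals close to the true ones. The approach has since been applied to time-varying delay~\cite{TTSP} and to $\mu$-analysis~\cite{LTPD}, the latter with the larger class of storage functions of~\cite{SDP,Peet26}. These tests are sufficient conditions. They leave open whether rich enough multipliers and kernels recover the true margin.

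The closest earlier results concern Lyapunov functionals for a fixed system. Converse results for polynomial functionals of delay systems appear in~\cite{PB}. For hyperbolic systems, Coron, Bastin and d'Andr\'ea-Novel~\cite{CBA} construct a weighted energy from a diagonal scaling condition on the boundary matrix, and show that this condition is stronger than stability. Further limits of diagonal weights are given in~\cite{BC11}. These limits do not apply to the IQC test, whose storage function has integral terms, need not be coercive, and depends on the infinite-dimensional state of a freely chosen filter.

In this paper we compute the best margin which the test can certify for one real constant parameter. The plant is strictly hyperbolic, has polynomial coefficients, and is given in its standard PIE representation. We assume that the nominal plant is stable and satisfies the scaling condition. The answer is that the scaling condition must continue to hold on the parameter interval, and that nothing else is lost. A bounded finite-dimensional channel cannot affect this condition, whereas a pointwise channel can.

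The proof has three steps. First, we minimize the storage function over the filter state and show that the result couples distinct points in space only through terms of finite rank. Next, we choose high-frequency wave packets on which these terms vanish, and deduce the scaling condition. Finally, we construct multipliers and polynomial storage functions which attain the resulting bound.

We then give examples in which the true margin is infinite, or bounded below, while the certified margin tends to zero. In particular, the KYP lemma of~\cite{TSP} has no converse, even with the storage functions of~\cite{LTPD}.

\section{Notation and PI Operators}
\paragraph{Notation} We write $L_2^n:=L_2^n[0,1]$, $H^1$ for the corresponding Sobolev space, and $\mbf Z$ for any space of the form $\R^{n_1}\times L_2^{n_2}$. The coordinate vectors are $e_j$. For a square matrix $Y$,
\[
\rho_2(Y):=\inf\{\norm{DYD^{-1}}\;:\;D>0\text{ diagonal}\}.
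\]
For real $Y$, we have $\rho_2(Y)<1$ if and only if $Y^TDY<D$ for some diagonal $D>0$.

\paragraph{PI operators} The class $\Pi_4$ consists of the operators
\[
\bmat{v\\ \mbf v}\mapsto\bmat{Pv+\int_0^1Q_1(\theta)\mbf v(\theta)d\theta\\
Q_2(s)v+R_0(s)\mbf v(s)+\int_0^1R(s,\theta)\mbf v(\theta)d\theta},
\]
where $Q_1,Q_2,R_0$ are bounded and $R$ is separable on each of the triangles $\theta<s$ and $\theta>s$. Separable means a finite sum of products of a bounded function of $s$ and a bounded function of $\theta$. This class is closed under sums, products and adjoints. An operator in $\Pi_4$ is \emph{polynomial} if all its parameters are.

For $0<c<1$, let $\chi_c(v,\mbf v):=(0,1_{[0,c]}\mbf v)$. By separability,
\begin{equation}\label{eq:cut}
[\chi_c,\mcl P]:=\chi_c\mcl P-\mcl P\chi_c\ \text{ has finite rank}
\end{equation}
for every $\mcl P\in\Pi_4$.

\paragraph{PIEs} A PIE is a system
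\[
\mcl T\dot{\mbf v}=\mcl A\mbf v+\mcl B\mbf u,\qquad \mbf y=\mcl C\mbf v+\mcl D\mbf u
\]
with coefficients in $\Pi_4$. We call it \emph{well-posed} if $\mcl T$ is injective and $\mcl A\mcl T^{-1}$ generates a $C_0$-semigroup. In that case $\mcl T$ is an isomorphism onto the domain of the generator with its graph norm. Hence the unforced state $\mbf v$ also evolves by a $C_0$-semigroup, and is $C^1$ in time for a dense set of initial values. It is also $C^1$ for zero initial value and smooth inputs which vanish near $t=0$.

\section{Hyperbolic Systems in Feedback}
We consider plants $G:\mbf u\mapsto\mbf y$ of the form
\begin{equation}\label{eq:plant}
\begin{aligned}
\x_t&=-\Lambda(s)\x_s+M(s)\x+B\mbf u,\\
\x^{\inn}&=\Gamma\x^{\out},\qquad \mbf y=C\x .
\end{aligned}
\end{equation}
Throughout, $\Lambda=\diag(\lambda_1,\dots,\lambda_n)$ and $M$ are real polynomial matrices, the numbers $0,\lambda_1(s),\dots,\lambda_n(s)$ are distinct for each $s\in[0,1]$, and $\Gamma$ is a real matrix with $I-\Gamma$ invertible. Component $j$ enters the domain at $s_j=0$ if $\lambda_j>0$ and at $s_j=1$ otherwise. We set $\x_j^{\inn}:=\x_j(s_j)$ and $\x_j^{\out}:=\x_j(1-s_j)$.

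\begin{defn}[Channels]
Let $B(s)$ and $C(s)$ be real polynomial matrices. The channel is
\begin{enumerate}
\item \textbf{distributed} if $\mbf u(t),\mbf y(t)\in L_2^m$ and $B,C$ act by pointwise multiplication;
\item \textbf{finite-dimensional} if $\mbf u(t),\mbf y(t)\in\R^m$, with $(B\mbf u)(s)=B(s)\mbf u$ and $C\x=\int_0^1C(s)\x(s)ds$.
\end{enumerate}
\end{defn}

The operator $A:=-\Lambda\partial_s+M$ with domain
\[
\mbf X:=\{\x\in H^1:\x^{\inn}=\Gamma\x^{\out}\}
\]
generates a $C_0$-semigroup on $L_2^n$~\cite{BC16}. So does $A_\delta:=A+\delta BC$, which describes the loop $\mbf u=\delta\mbf y$. We denote its semigroup by $S_\delta$. Its graph norm is equivalent to the $H^1$ norm.

The \emph{standard PIE} of~\eqref{eq:plant} has state $\mbf v=\x_s$. The inverse of $\partial_s:\mbf X\to L_2^n$ is
\begin{gather*}
(\mcl T\mbf v)_j(s)=c_j+\int_{s_j}^s\mbf v_j(\theta)d\theta,\\
c=(I-\Gamma)^{-1}\Gamma\operatorname{sgn}(\Lambda)\int_0^1\mbf v(\theta)d\theta,
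\end{gather*}
and $\mcl A=A\mcl T$, $\mcl B=B$, $\mcl C=C\mcl T$, $\mcl D=0$.

\subsection{The IQC test}
Let $H$ be a causal bounded operator realized by a well-posed PIE $\{\mcl T_H,\mcl A_H,\mcl B_H,\mcl C_H,\mcl D_H\}$. Realize $\Psi=\diag(H,H)$ by two copies of this PIE. Then $\Psi\col(G,I)$ has state $\hat{\mbf v}=(\mbf v,\mbf z_1,\mbf z_2)$, with $\hat{\mcl T}=\diag(\mcl T,\mcl T_H,\mcl T_H)$ and
\begin{align*}
\hat{\mcl A}\hat{\mbf v}+\hat{\mcl B}\mbf u&=\bmat{\mcl A\mbf v+\mcl B\mbf u\\ \mcl A_H\mbf z_1+\mcl B_H\mcl C\mbf v\\ \mcl A_H\mbf z_2+\mcl B_H\mbf u},\\
\hat{\mbf y}&=\bmat{\mcl C_H\mbf z_1+\mcl D_H\mcl C\mbf v\\ \mcl C_H\mbf z_2+\mcl D_H\mbf u}.
\end{align*}

\begin{defn}\label{def:test}
The test \textbf{certifies} $k>0$ if there exist such a filter $H$, operators $\mcl K,\mcl Q\in\Pi_4$ and $\varepsilon>0$ such that $\hat{\mcl T}^*\mcl Q=\mcl Q^*\hat{\mcl T}\ge0$,
\begin{equation}\label{eq:K}
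\bmat{I\\ \delta I}^*\mcl K\bmat{I\\ \delta I}\ge0\qquad\text{for }|\delta|\le k,
\end{equation}
and, for all $\hat{\mbf v}$ and $\mbf u$,
\begin{equation}\label{eq:LPI}
2\ip{\mcl Q\hat{\mbf v}}{\hat{\mcl A}\hat{\mbf v}+\hat{\mcl B}\mbf u}+\ip{\hat{\mbf y}}{\mcl K\hat{\mbf y}}+\varepsilon\norm{\mbf u}^2\le0 .
\end{equation}
\end{defn}

The choice $\mcl Q=\mcl P\hat{\mcl T}$ with $\mcl P\ge0$ gives the inequality of~\cite[Thm.~9]{TSP}.\footnote{The off-diagonal block is printed there as $\mcl P\hat{\mcl B}$. We read it as $\hat{\mcl T}^*\mcl P\hat{\mcl B}$, which is what the proof uses.} General $\mcl Q$ is used in~\cite[Thm.~2]{LTPD}, with $H=I$. Condition~\eqref{eq:K} holds for the real-parameter multipliers
\begin{equation}\label{eq:DG}
\mcl K=\bmat{k^2P&R\\R^*&-P},\qquad P\ge0,\quad R^*=-R,
\end{equation}
of~\cite[Lem.~10]{TSP}. It also holds for the polytopic and sector multipliers of that paper when the uncertainty set contains $\delta I$ for all $|\delta|\le k$. Conic combinations are covered by stacking the filters.

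\textbf{Remark:} Some structure must be imposed on $\Psi$. With $\Psi(\mbf y,\mbf u)=(\mbf y-G\mbf u,\mbf u)$ and $\mcl K=\diag(\gamma^2I,-I)$, the IQC on the uncertainty would itself be a closed-loop gain bound.

One may also try to improve the test by changing the spatial variable before forming the PIE.

\begin{defn}[Folding]
Divide $[0,1]$ at finitely many breakpoints into intervals $I_i$, and choose smooth diffeomorphisms $\pi_i:I_i\to[0,1]$. The \textbf{folded plant} has state $\col_i(\x\circ\pi_i^{-1})$, with continuity conditions at the breakpoints. Distributed inputs and outputs are transformed in the same way. We write $\pi$ for the map equal to $\pi_i$ on the interior of $I_i$.
\end{defn}

A folded plant has the form~\eqref{eq:plant}, except that its coefficients are only smooth and its speeds may coincide. Its standard PIE is defined by the same formulas and is well-posed. The original plant corresponds to $\pi(s)=s$.

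\subsection{Problem formulation}
Let $\kst$ be the supremum of those $k$ for which the feedback system $[G,\delta I]$ is $L_2$ input-output stable for all $|\delta|\le k$. Let $\kPI$ be the supremum of those $k$ which the test certifies for the standard PIE of~\eqref{eq:plant}. No bound is placed on the size of the filter or on the number of terms in any kernel. Our aim is to compute $\kPI$.

\section{The Main Theorem}
Put $M_\delta(s):=M(s)+\delta B(s)C(s)$ for a distributed channel and $M_\delta:=M$ for a finite-dimensional one. Define
\[
\tau_j(s):=\int_{s_j}^s\frac{d\theta}{\lambda_j},\qquad
a_j(s):=\exp\int_{s_j}^s\frac{(M_\delta)_{jj}}{\lambda_j}\,d\theta .
\]
A high-frequency wave in component $j$ crosses the domain in time $T_j:=\tau_j(1-s_j)>0$ and is amplified by the $j$th entry of
\[
E(\delta):=\diag_j\Big(\exp\int_0^1\frac{(M_\delta)_{jj}}{|\lambda_j|}\,d\theta\Big).
\]
Finally, let $\varrho(\delta):=\rho_2(\Gamma E(\delta))$ and
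\[
k_\varrho:=\sup\{k\ge0\;:\;\varrho(k)<1,\ \varrho(-k)<1\}.
\]
For each $k$, these two conditions are LMIs of size $n$.

\begin{thm}[Exact margin]\label{thm:main}
Suppose that $S_0$ is exponentially stable and $\varrho(0)<1$.
\begin{enumerate}
\item If the channel is distributed, then
\[
\kPI=\min\{\kst,\,k_\varrho\}.
\]
\item If the channel is finite-dimensional, then $\kPI=\kst$.
\end{enumerate}
In both cases, each $k\in(0,\kPI)$ is certified with a filter $H=\col(I,G,\dots,G^N)$, constant matrices $P,R$ in~\eqref{eq:DG}, and $\mcl Q=\mcl P\hat{\mcl T}$ for a polynomial $\mcl P\ge0$.
\end{thm}

\begin{proof}
We use the lemmas of Sections~\ref{sec:upper} and~\ref{sec:lower}. First, $\varrho$ is convex. Indeed, for real diagonal $\Omega_1,\Omega_2$, the norm $\norm{e^{z\Omega_1}Ye^{z\Omega_2}}$ depends only on $\operatorname{Re}z$, so it is convex in real $z$ by the three-lines theorem. Hence $\norm{D\Gamma E(\delta)D^{-1}}$ is jointly convex in $(\log D,\delta)$, and its infimum over $D$ is convex in $\delta$.

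Suppose the test certifies $k$. Integrate~\eqref{eq:LPI} from the zero state, with storage $\ip{\hat{\mbf v}}{\hat{\mcl T}^*\mcl Q\hat{\mbf v}}\ge0$. This gives
\begin{equation}\label{eq:hard}
\int_0^T\ip{\hat{\mbf y}}{\mcl K\hat{\mbf y}}\,dt\le-\varepsilon\int_0^T\norm{\mbf u}^2dt
\end{equation}
for all $T>0$, first for smooth inputs vanishing near $t=0$ and then for all inputs by density. The IQC theorem~\cite[Thm.~6]{TSP} states that, for bounded $G$, inequality~\eqref{eq:hard} implies stability of every well-posed loop $[G,\Delta]$ in which $\Delta$ satisfies the hard IQC defined by $\Psi,\mcl K$. By~\eqref{eq:K}, this applies to $\Delta=\delta I$ for $|\delta|\le k$. Thus $k\le\kst$.

Suppose also that the channel is distributed. As $h\downarrow0$,
\begin{align*}
\tau_j^{-1}(h)&=s_j+h\lambda_j(s_j)+O(h^2),\\
\tau_j^{-1}(T_j-h)&=1-s_j-h\lambda_j(1-s_j)+O(h^2).
\end{align*}
For small $h>0$, each line gives $n$ distinct points. Lemmas~\ref{lem:elim} and~\ref{lem:scaling}, with $h'=h$, then give $\varrho(\pm k)\le1$. Since $\varrho$ is convex and $\varrho(0)<1$, we obtain $k\le k_\varrho$.

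Conversely, let $0<k<\min\{\kst,k_\varrho\}$, and note that $k_\varrho=\infty$ for a finite-dimensional channel. Let $|\delta|\le k$. Then $\varrho(\delta)<1$ by convexity. The solution $\x(t)=S_\delta(t)\x_0$ satisfies $\mbf y=G\mbf u+CS_0(\cdot)\x_0$ and $\mbf u=\delta\mbf y$. Stability of the loop implies that $\mbf u$, and hence $\x$, is square integrable in time. By Datko's theorem~\cite[Sec.~V.1]{EN}, $S_\delta$ is exponentially stable. Lemmas~\ref{lem:frozen} and~\ref{lem:assemble} now certify $k$ in the stated form.
\end{proof}

\section{A Bound for All Filters and Kernels}\label{sec:upper}
In this section the channel is distributed and $\delta$ is fixed.

\subsection{Elimination of the filter}
\begin{defn}
A \textbf{dissipation form} is a nonnegative quadratic form $W$ on $\mbf X$, bounded in the $H^1$ norm, such that
\begin{equation}\label{eq:diss}
W(S_\delta(t)\x)+\int_0^t\norm{CS_\delta(\sigma)\x}^2d\sigma\le W(\x)
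\end{equation}
for all $\x\in\mbf X$ and $t\ge0$. It \textbf{separates} $p,q\in(0,1)$ if these points have neighborhoods $U,U'$ such that the bilinear form of $W$ has finite rank on $C_c^\infty(U)^n\times C_c^\infty(U')^n$.
\end{defn}

We obtain such a form as a shorted operator~\cite{AT}. Since the storage function need not be coercive, the shorted operator need not be given by a Schur complement in $\Pi_4$. However, it retains property~\eqref{eq:cut}.

\begin{lem}\label{lem:elim}
Suppose the test certifies $k$ for the plant or for a folding of it, and $0<|\delta|\le k$. Then there is a dissipation form which separates any two points $p,q\in(0,1)$, other than breakpoints, with $\pi(p)\ne\pi(q)$.
\end{lem}

\begin{proof}
Consider first the original plant. The cascade
\[
\mcl T\dot{\mbf v}=(\mcl A+\delta\mcl B\mcl C)\mbf v,\qquad
\mcl T_H\dot{\mbf z}=\mcl A_H\mbf z+\mcl B_H\mcl C\mbf v
\]
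is well-posed, because its generator is a bounded perturbation of $\diag(A,\mcl A_H\mcl T_H^{-1})$. Each solution gives a solution $\hat{\mbf v}=(\mbf v,\mbf z,\delta\mbf z)$ of the augmented system with $\mbf u=\delta\mcl C\mbf v$. Its output has the form $\hat{\mbf y}=(\mbf w,\delta\mbf w)$. For this $\hat{\mbf v}$, define
\[
V(\mbf v,\mbf z):=(\varepsilon\delta^2)^{-1}\ip{\hat{\mbf v}}{\hat{\mcl T}^*\mcl Q\hat{\mbf v}}\ge0.
\]
By~\eqref{eq:K} and~\eqref{eq:LPI}, $\dot V\le-\norm{\mcl C\mbf v}^2$ along $C^1$ solutions. By density, all solutions satisfy
\[
V(\mbf v(t),\mbf z(t))+\int_0^t\norm{\mcl C\mbf v}^2d\sigma\le V(\mbf v(0),\mbf z(0)).
\]
Taking the infimum over $\mbf z(0)$ shows that $W(\x):=\inf_{\mbf z}V(\x_s,\mbf z)$ satisfies~\eqref{eq:diss}.

Let $\mcl R_{ij}\in\Pi_4$ be the blocks of the self-adjoint operator representing $V$. For $\sigma>0$, the minimum of $V(\mbf v,\mbf z)+\sigma\norm{\mbf z}^2$ over $\mbf z$ is $\ip{\mbf v}{\mcl W_\sigma\mbf v}$, where
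\[
\mcl W_\sigma=\mcl R_{11}-\mcl R_{12}(\mcl R_{22}+\sigma I)^{-1}\mcl R_{21}.
\]
As $\sigma\downarrow0$, these operators decrease and converge weakly to a bounded $\mcl W\ge0$ with $W(\x)=\ip{\x_s}{\mcl W\x_s}$. The product rule for commutators and the identity $[\chi_c,\mcl Y^{-1}]=-\mcl Y^{-1}[\chi_c,\mcl Y]\mcl Y^{-1}$ give
\[
\operatorname{rank}[\chi_c,\mcl W_\sigma]\le\sum_{i,j=1}^2\operatorname{rank}[\chi_c,\mcl R_{ij}]<\infty .
\]
This bound is independent of $\sigma$. It passes to the weak limit, since a rank bound is expressed by the vanishing of determinants of matrix elements.

Now let $p<c<q$. If $\phi\in C_c^\infty(0,c)^n$ and $\psi\in C_c^\infty(c,1)^n$, then $\ip{\phi_s}{\mcl W\psi_s}=\ip{\phi_s}{[\chi_c,\mcl W]\psi_s}$. Hence $W$ separates $p$ and $q$.

For a folded plant, apply the same argument with $c$ between $\pi(p)$ and $\pi(q)$, and return to the original variable. The change of variables preserves norms up to equivalence, so~\eqref{eq:diss} holds after rescaling $W$.
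\end{proof}

\subsection{Wave packets}
Since $W$ is bounded only in $H^1$, we need approximate solutions whose errors are small in that norm. Three terms of the geometric optics expansion~\cite{Lax} suffice. We use complex functions, and extend $W$ as a Hermitian form.

Let $\mcl L:=\partial_t+\Lambda\partial_s-M_\delta$ and $N_j:=I-\Lambda/\lambda_j$. For a vector $v(s)$ and a scalar function $F$ evaluated at $t-\tau_j(s)$,
\[
\mcl L(vF)=N_jvF'+(\Lambda v'-M_\delta v)F .
\]
Put $v_{j0}:=a_je_j$, so that $N_jv_{j0}=0$. Choose smooth $v_{j1},v_{j2}$ with
\begin{equation}\label{eq:rec}
N_jv_{j,m+1}+\Lambda v_{jm}'-M_\delta v_{jm}=0,\qquad m=0,1 .
\end{equation}
To see that this is possible, note that the $j$th diagonal entry of $N_j$ is zero and the others never vanish. For $m=0$, row $j$ holds by the definition of $a_j$, and the other rows determine the entries $i\ne j$ of $v_{j1}$. For $m=1$, row $j$ is a scalar linear ODE for the remaining entry of $v_{j1}$. The other rows determine the entries $i\ne j$ of $v_{j2}$, and we set its $j$th entry to zero.

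For $f\in C_c^\infty(-\eta,\eta)$ and $\ell\ge1$, let
\[
F_2(t):=(\ii\ell)^{-2}e^{\ii\ell t}f(t),\qquad F_1:=F_2',\qquad F_0:=F_1',
\]
and define the packets
\[
\phi_j(t)(s):=\sum_{m=0}^2v_{jm}(s)F_m(t-\tau_j(s)).
\]
They are linear in $f$ and supported where $|t-\tau_j(s)|<\eta$. By~\eqref{eq:rec},
\begin{equation}\label{eq:res}
\mcl L\phi_j=(\Lambda v_{j2}'-M_\delta v_{j2})F_2(t-\tau_j).
\end{equation}

\begin{lem}\label{lem:packets}
Let $0<\eta<\min\{h,h'\}$ and $h+h'\le\min_jT_j$. There are matrices $Y_\ell\to\Gamma E(\delta)$ such that, in $H^1$ as $\ell\to\infty$,
\begin{equation}\label{eq:transport}
S_\delta(t-h)\phi_j(h)=\phi_j(t)+O(1/\ell)
\end{equation}
for $h\le t\le T_j-\eta$, and, for each fixed vector $\xi$,
\begin{multline}\label{eq:scatter}
S_\delta(h+h')\sum_j\xi_j\phi_j(T_j-h')\\
=\sum_j(Y_\ell\xi)_j\phi_j(h)+O(1/\ell).
\end{multline}
The estimates are uniform in $t$, and in $f$ on bounded subsets of any finite-dimensional subspace of $C_c^\infty(-\eta,\eta)$.
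\end{lem}

\begin{proof}
Call a function \emph{negligible} if it and its first derivatives are uniformly $O(1/\ell)$. Both $F_2$ and
\[
F_1-\frac{F_0}{\ii\ell}=-e^{\ii\ell t}\Big(\frac{f'}{(\ii\ell)^2}+\frac{f''}{(\ii\ell)^3}\Big)
\]
are negligible.

Suppose that $\psi$ is smooth on $[t_0,t_1]\times[0,1]$ and satisfies the boundary condition, and that $\mbf g:=\mcl L\psi$ is negligible. The error $\mbf e(t):=\psi(t)-S_\delta(t-t_0)\psi(t_0)$ satisfies
\begin{align*}
\mbf e(t)&=\int_{t_0}^tS_\delta(t-\sigma)\mbf g(\sigma)d\sigma,\\
A_\delta\mbf e(t)&=S_\delta(t-t_0)\mbf g(t_0)-\mbf g(t)+\int_{t_0}^tS_\delta(t-\sigma)\dot{\mbf g}(\sigma)d\sigma .
\end{align*}
Thus $\mbf e(t)=O(1/\ell)$ in $H^1$. For $h\le t\le T_j-\eta$, the packet $\phi_j(t)$ vanishes at both ends of the domain. With~\eqref{eq:res}, this proves~\eqref{eq:transport}.

For~\eqref{eq:scatter}, consider on $-h'\le t\le h$ the function
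\[
\psi(t):=\sum_j\xi_j\phi_j(T_j+t)+\sum_j\zeta_j\phi_j(t).
\]
On this interval, $\phi_j(T_j+t)$ vanishes at $s_j$ and $\phi_j(t)$ vanishes at $1-s_j$. Hence $\psi^{\inn}-\Gamma\psi^{\out}$ equals
\[
b(t):=\sum_{m=0}^2(U_m\zeta-V_m\xi)F_m(t),
\]
where the matrices $U_m,V_m$ are independent of $\ell$ and $f$, with $U_0=I$ and $V_0=\Gamma E(\delta)$. Take $\zeta=Y_\ell\xi$, where
\[
Y_\ell:=\Big(I+\frac{U_1}{\ii\ell}\Big)^{-1}\Big(V_0+\frac{V_1}{\ii\ell}\Big).
\]
Then
\[
b=(U_1\zeta-V_1\xi)\Big(F_1-\frac{F_0}{\ii\ell}\Big)+(U_2\zeta-V_2\xi)F_2
\]
is negligible and supported in $(-\eta,\eta)$.

The corrector $\mbf c:=\sum_je_jb_j(t-\tau_j(s))$ is therefore negligible. On $[-h',h]$ it satisfies $\mbf c^{\inn}=b$, $\mbf c^{\out}=0$ and $\mcl L\mbf c=-M_\delta\mbf c$. So the error estimate applies to $\psi-\mbf c$. Since $\phi_j(-h')$, $\phi_j(T_j+h)$ and $\mbf c(-h')$ vanish, we obtain~\eqref{eq:scatter}.
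\end{proof}

\subsection{The scaling condition}
The first step of the next proof is the dual description of diagonal scaling; compare~\cite{MSF}.

\begin{lem}\label{lem:scaling}
Suppose $\varrho(0)<1$, and let $h,h'>0$ with $h+h'\le\min_jT_j$. Suppose a dissipation form $W$ separates each pair among the $n$ points $\tau_j^{-1}(h)$, and each pair among the $n$ points $\tau_j^{-1}(T_j-h')$. Then $\varrho(\delta)\le1$.
\end{lem}

\begin{proof}
Let $Y:=\Gamma E(\delta)$ and suppose that $\beta:=\rho_2(Y)^2>1$. We claim that there is a nonzero real matrix $\Xi\ge0$ with
\begin{equation}\label{eq:dual}
(Y\Xi Y^T)_{jj}\ge\beta\,\Xi_{jj}\qquad\text{for all }j .
\end{equation}
Otherwise, the diagonals of $Y\Xi Y^T-\beta\Xi$, for $\Xi\ge0$ of unit trace, form a compact convex set disjoint from the nonnegative orthant. Separation gives a diagonal $D\ge0$ with $Y^TDY<\beta D$. Then $D>0$ and $\rho_2(Y)^2<\beta$, a contradiction.

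Next, there is an index $j_*$ with $\Xi_{j_*j_*}>0$ and $C(\cdot)e_{j_*}\not\equiv0$. If not, then $E(\delta)_{jj}=E(0)_{jj}$ whenever $\Xi_{jj}>0$, so~\eqref{eq:dual} also holds for $Y_0:=\Gamma E(0)$. Choose a diagonal $D_0>0$ with $Y_0^TD_0Y_0<D_0$. Then
\[
\beta\operatorname{tr}(D_0\Xi)\le\operatorname{tr}(Y_0^TD_0Y_0\Xi)<\operatorname{tr}(D_0\Xi),
\]
which is impossible.

We now choose the packets. Fix $\eta<\min\{h,h'\}$ so small that all $\phi_j(h)$ and $\phi_j(T_j-h')$ are supported in the neighborhoods given by separation. For $i\ne j$, the cross term of $W$ between $\phi_i(h)$ and $\phi_j(h)$ vanishes if finitely many fixed linear functionals vanish on $\phi_i(h)$. The same holds for $\phi_i(T_i-h')$ and $\phi_j(T_j-h')$. For each $\ell$, these are homogeneous linear conditions on $f$, and their number is independent of $\ell$. Fix a subspace $\mbf F\subset C_c^\infty(-\eta,\eta)$ of larger finite dimension. For each $\ell$, choose $f\in\mbf F$ of unit norm satisfying all the conditions. Put
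\[
d_j:=W(\phi_j(h)),\qquad d_j':=W(\phi_j(T_j-h')).
\]
These numbers depend on $\ell$ and need not be bounded.

Fix $\alpha>1$ with $\alpha^3<\beta$. Since $W$ is nonnegative and bounded in $H^1$,
\[
W(\x)\le\alpha W(\x')+c_\alpha\norm{\x-\x'}_{H^1}^2
\]
for some $c_\alpha$. Combine this with~\eqref{eq:diss} and Lemma~\ref{lem:packets}. Because the cross terms vanish, we obtain
\begin{align*}
d_j'&\le\alpha d_j+o(1),\\
\sum_j|(Y_\ell\xi)_j|^2d_j&\le\alpha\sum_j|\xi_j|^2d_j'+o(1).
\end{align*}
Write $\Xi$ as a finite sum of matrices $\xi\xi^T$ and add the resulting inequalities:
\[
\sum_j(Y_\ell\Xi Y_\ell^*)_{jj}\,d_j\le\alpha^2\sum_j\Xi_{jj}d_j+o(1).
\]
For large $\ell$ we have $(Y_\ell\Xi Y_\ell^*)_{jj}\ge\alpha^3\Xi_{jj}$. This follows from~\eqref{eq:dual} when $\Xi_{jj}>0$ and is trivial otherwise. Hence $\sum_j\Xi_{jj}d_j\to0$, and so $d_{j_*}\to0$.

On the other hand, $F_0=e^{\ii\ell t}f+O(1/\ell)$. For $j=j_*$, inequality~\eqref{eq:diss} and estimate~\eqref{eq:transport} give
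\[
d_j\ge\int_h^{T_j-\eta}\!\!\int_0^1|Ce_j|^2a_j^2\,|f(t-\tau_j)|^2\,ds\,dt-o(1).
\]
The polynomial $C(s)e_{j_*}$ has finitely many zeros. The double integral is therefore a positive definite form on $\mbf F$, and is bounded away from zero on its unit sphere. This contradicts $d_{j_*}\to0$.
\end{proof}

\section{Multipliers which Attain the Bound}\label{sec:lower}
In this section the channel may be of either type.

\subsection{A storage function for each parameter value}
We begin with a weighted energy, as in~\cite{CBA,BC16}. A Volterra term of the kind used in backstepping~\cite{HDVK} cancels the coupling between components up to a compact error. A term of finite rank then removes this error.

\begin{lem}\label{lem:frozen}
Suppose $S_\delta$ is exponentially stable and $\varrho(\delta)<1$. Then there are a polynomial $\mcl P_\delta\ge0$ in $\Pi_4$ and $\gamma_\delta>0$ such that, for all $\x\in\mbf X$ and all $\mbf u$,
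\begin{equation}\label{eq:frozen}
2\ip{\mcl P_\delta\x}{A\x+B\mbf u}\le\gamma_\delta\norm{\mbf u-\delta C\x}^2-\norm{C\x}^2 .
\end{equation}
\end{lem}

\begin{proof}
Below, $\kappa$ denotes a compact quadratic form on $L_2^n$ which may change from line to line. Choose a diagonal $D>0$ with $\Gamma^TD\Gamma<DE(\delta)^{-2}$. For $\nu>0$, let $p=\diag(p_j)$ with $p_j:=D_{jj}e^{-\nu\tau_j}/(|\lambda_j|a_j^2)$. Then $(\lambda_jp_j)'+2(M_\delta)_{jj}p_j=-\nu p_j$. Integration by parts in $2\ip{p\x}{A_\delta\x}$ produces the boundary term
\[
(\x^{\out})^T\big(\Gamma^TD\Gamma-DE(\delta)^{-2}\diag(e^{-\nu T_j})\big)\x^{\out},
\]
which is negative definite for small $\nu$. Both strict signs persist when the $p_j$ are replaced by polynomials close to them in $C^1$. After this replacement, for some $c>0$,
\[
2\ip{p\x}{A_\delta\x}\le-5c\norm{\x}^2-c|\x^{\out}|^2+\ip{\x}{\Omega\x}+\kappa(\x),
\]
where $\Omega$ is the off-diagonal part of $pM_\delta+M_\delta^Tp$. Here $\kappa$ accounts for a finite-dimensional channel.

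The off-diagonal entries $-\Omega_{ij}/(\lambda_i-\lambda_j)$ define a continuous skew-symmetric matrix. Approximate it by a skew-symmetric polynomial $J$ with $\norm{\Lambda J-J\Lambda+\Omega}\le c$ on $[0,1]$. The operator
\[
(\mcl N\x)(s):=\frac12\int_0^sJ(s)\x(\theta)d\theta-\frac12\int_s^1J(\theta)\x(\theta)d\theta
\]
is compact and self-adjoint, and $(\mcl N\x)_s=J\x+\frac12J'\int_0^s\x$. Therefore
\begin{multline*}
2\ip{\mcl N\x}{A_\delta\x}=-2\big[\x^T\Lambda\mcl N\x\big]_0^1\\
+\ip{\x}{(\Lambda J-J\Lambda)\x}+\kappa(\x).
\end{multline*}
The endpoint values of $\x$ are linear in $\x^{\out}$, and those of $\mcl N\x$ are bounded functionals on $L_2^n$. The boundary term is thus at most $c|\x^{\out}|^2+\kappa(\x)$, and
\begin{equation}\label{eq:compact}
2\ip{(p+\mcl N)\x}{A_\delta\x}\le-4c\norm{\x}^2+\kappa(\x).
\end{equation}

Let $\mbf X_*$ be the domain of $A_\delta^*$. Since it is dense and $\kappa$ is compact, there are finitely many $f_i\in\mbf X_*$ with $\kappa(\x)\le c\norm{\x}^2+\sum_i\ip{f_i}{\x}^2$. For $g\in\mbf X_*$, define
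\[
q[g](\x):=2\ip{g}{\x}\ip{A_\delta^*g}{\x}.
\]
As a bounded form on $L_2^n$, $q[g]$ depends continuously on $g$ in the graph norm. By exponential stability,
\[
\int_0^\infty q[S_\delta(t)^*f_i]\,dt=-\ip{f_i}{\cdot}^2,
\]
with convergence in norm. Approximate these integrals by Riemann sums and absorb the weights into the vectors. This gives finitely many $g_m\in\mbf X_*$ for which the form $\sum_mq[g_m]+\sum_i\ip{f_i}{\cdot}^2$ has norm less than $c$.

The space $\mbf X_*$ consists of the $g\in H^1$ with $(|\Lambda|g)^{\out}=\Gamma^T(|\Lambda|g)^{\inn}$. Its polynomial elements are dense in the graph norm: approximate in $H^1$, then restore the endpoint values by an affine correction. We may therefore take the $g_m$ to be polynomials. By~\eqref{eq:compact}, the polynomial operator $\mcl P:=p+\mcl N+\sum_mg_m\ip{g_m}{\cdot}$ satisfies
\[
2\ip{\mcl P\x}{A_\delta\x}\le-2c\norm{\x}^2 .
\]
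Integration along $S_\delta$ over $[0,\infty)$ shows that $\mcl P\ge0$. Finally, write $A\x+B\mbf u=A_\delta\x+B(\mbf u-\delta C\x)$. Since $B$ and $C$ are bounded, Young's inequality and a rescaling of $\mcl P$ give~\eqref{eq:frozen}.
\end{proof}

\subsection{One multiplier for the whole interval}
The next construction follows the idea of polynomial parameter dependence in~\cite{Bliman}. The filter with $N=1$ is used in~\cite[Example~2]{TSP}. Only linear combinations of the operators $\mcl P_\delta$ are needed, so the storage function remains in $\Pi_4$.

\begin{lem}\label{lem:assemble}
Suppose $S_0$ is exponentially stable and the conclusion of Lemma~\ref{lem:frozen} holds for every $|\delta|\le k$. Then the test certifies $k$ in the form stated in Theorem~\ref{thm:main}.
\end{lem}

\begin{proof}
At each point $(a,b)$ of the unit circle, either $g_0(a,b):=k^2a^2-b^2$ is negative, or $a\ne0$ and $\delta=b/a$ lies in $[-k,k]$. In the second case, $\gamma_\delta(b-\delta a)^2-a^2$ is negative. By compactness, there are finitely many forms
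\[
g_j(a,b):=\gamma_{\delta_j}(b-\delta_ja)^2-a^2,\qquad j\ge1,
\]
such that $\min_{j\ge0}g_j<0$ on the circle. The functions $\max\{-g_j,0\}^{1/2}$ are continuous and even. Approximate them uniformly on the circle by homogeneous polynomials $q_j=\sum_{m=0}^Nq_{jm}a^mb^{N-m}$ of a common even degree $N$, so that $\sum_{j\ge0}q_j^2g_j$ is negative definite. We also write $q_j$ for the coefficient vector.

For $w=(w_0,\dots,w_{N+1})$, let $w^-:=(w_0,\dots,w_N)$ and $w^+:=(w_1,\dots,w_{N+1})$, and put
\[
\Phi(w):=\sum_{j\ge0}g_j(q_j^Tw^+,q_j^Tw^-)+2\varepsilon|w|^2 .
\]
On the vectors $w_m=a^mb^{N+1-m}$, the sum equals $\sum_jq_j^2g_j$. For small $\varepsilon>0$, the restriction of $-\Phi$ to these vectors is thus a nonnegative binary form, and hence a sum of squares. So there is a positive semidefinite quadratic form $\Sigma$ such that $\Phi+\Sigma$ vanishes on all these vectors.

A quadratic form with this property is a linear combination of the forms $w_{i+1}w_m-w_iw_{m+1}$, $0\le i,m\le N$. Indeed, modulo these forms, $w_iw_m$ depends only on $i+m$, and different values of $i+m$ give different monomials in $a,b$. Hence $\Phi+\Sigma=-2(w^+)^TRw^-$ for a skew-symmetric $R$. With $P:=q_0q_0^T$ and $\mcl K$ as in~\eqref{eq:DG}, we obtain
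\begin{multline}\label{eq:gram}
\sum_{j\ge1}g_j(q_j^Tw^+,q_j^Tw^-)\\
+\Big\langle\bmat{w^+\\w^-},\mcl K\bmat{w^+\\w^-}\Big\rangle\le-2\varepsilon|w|^2 .
\end{multline}
This matrix inequality remains valid when the $w_m$ belong to a Hilbert space and products are read as inner products.

Realize $H=\col(I,G,\dots,G^N)$ by $N$ copies of the plant in series. This PIE is well-posed and $H$ is bounded. Let $\x^0$ be the PDE state of the plant. Let $\x^1,\dots,\x^N$ be the PDE states of the filter driven by $\mbf y$, and $\tilde\x^1,\dots,\tilde\x^N$ those of the filter driven by $\mbf u$. Put
\[
w_0:=\mbf u,\qquad w_{m+1}:=C\x^m,\qquad \mbf r^m:=\tilde\x^m-\x^{m-1},
\]
with $\mbf r^0:=0$. The augmented dynamics become
\[
\dot\x^m=A\x^m+Bw_m,\qquad \dot{\mbf r}^m=A\mbf r^m+BC\mbf r^{m-1},
\]
and $\hat{\mbf y}=\big(w^+,\,w^-+(C\mbf r^0,\dots,C\mbf r^N)\big)$.

Let $\bar\x^j:=\sum_mq_{jm}\x^m$, and define $c_N:=1$ and $c_m:=1+\gamma_0c_{m+1}$, where $\gamma_0$ and $\mcl P_0$ belong to $\delta=0$. Set
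\[
V_1:=\sum_{j\ge1}\ip{\bar\x^j}{\mcl P_{\delta_j}\bar\x^j},\qquad
V_2:=\sum_{m=1}^Nc_m\ip{\mbf r^m}{\mcl P_0\mbf r^m}.
\]
We use dots for the quadratic forms obtained by substituting the dynamics. For all states in $\mbf X$ and all $\mbf u$, inequality~\eqref{eq:frozen} gives
\[
\dot V_1\le\sum_{j\ge1}g_j(q_j^Tw^+,q_j^Tw^-),\qquad \dot V_2\le-\sum_m\norm{C\mbf r^m}^2 .
\]
By Young's inequality, replacing $(w^+,w^-)$ by $\hat{\mbf y}$ in the $\mcl K$ term of~\eqref{eq:gram} adds at most $\varepsilon|w|^2+c\sum_m\norm{C\mbf r^m}^2$, for some $c>0$. Therefore
\[
\dot V_1+c\dot V_2+\ip{\hat{\mbf y}}{\mcl K\hat{\mbf y}}\le-\varepsilon\norm{\mbf u}^2 .
\]
This is~\eqref{eq:LPI} with $\mcl Q=\mcl P\hat{\mcl T}$, where $\mcl P\ge0$ is the polynomial operator representing $V_1+cV_2$.
\end{proof}

\section{Examples}
The first two examples use the data $M=0$ and
\begin{equation}\label{eq:ex}
\Lambda=\bmat{1&0\\0&-\frac38(1+s)^3},\qquad \Gamma=\frac r2\bmat{1&1\\-1&-1},
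\end{equation}
where $0<r<1$. Here $T_1=T_2=1$ and $\Gamma^2=0$. For $t>1$, the nominal solution satisfies
\[
\x^{\inn}(t)=\Gamma\x^{\inn}(t-1)=\Gamma^2\x^{\out}(t-1)=0.
\]
Hence $S_0(t)=0$ for $t\ge2$. Since $\norm{\Gamma}=r$, the energy $\sum_j\int_0^1\x_j^2/|\lambda_j|\,ds$ is nonincreasing. As $\frac38\le|\lambda_j|\le3$, this gives $\norm{S_0(t)}\le\sqrt8$. For $D=\diag(d,1)$ we have $\norm{D\Gamma D^{-1}}=\frac r2(d+d^{-1})$, so $\rho_2(\Gamma)=r$. The hypotheses of Theorem~\ref{thm:main} are therefore satisfied.

\begin{cor}\label{cor:fold}
Consider~\eqref{eq:ex} with a distributed channel for which both diagonal entries of $BC$ equal $1$. Then $k_\varrho=\ln(1/r)$. Moreover, the test does not certify any $k>\ln(1/r)$ for any folding of the plant.
\end{cor}

\begin{proof}
We have $E(\delta)=e^\delta I$, so $\varrho(\delta)=re^\delta$ and $k_\varrho=\ln(1/r)$.

At time $h$ after entry, the two waves are at $h$ and $g(h)$, where $g:=\tau_2^{-1}$ is a decreasing diffeomorphism of $[0,1]$. We claim that for any folding there is an $h\in(0,1)$ such that $h$ and $g(h)$ are not breakpoints and $\pi(h)\ne\pi(g(h))$.

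Otherwise, $\pi\circ g=\pi$ outside a finite set. Since $(g\circ g)'(0)=\lambda_2(0)\lambda_2(1)=9/8$, the increasing map $g\circ g$ is not the identity. Hence all points of some interval have infinite forward orbits under $g$. Only countably many of these points have an orbit which meets the exceptional set. So $\pi$ is constant on an infinite set, which is impossible because each $\pi_i$ is injective.

Suppose the test certifies $k$. Apply Lemmas~\ref{lem:elim} and~\ref{lem:scaling} with $\delta=k$, this $h$, and $h'=1-h$. Both sets of points in Lemma~\ref{lem:scaling} equal $\{h,g(h)\}$, and we obtain $re^k\le1$.
\end{proof}

\subsubsection*{Example 1 (an infinite gap)}
Take~\eqref{eq:ex} with $B=C=I$. Then $S_\delta(t)=e^{\delta t}S_0(t)$ vanishes for $t\ge2$ and every real $\delta$. By Theorem~\ref{thm:main},
\[
\kst=\infty,\qquad \kPI=\ln(1/r).
\]

The loss occurs entirely in the KYP step. The operator $G^N$ is convolution with $t^{N-1}S_0(t)/(N-1)!$, so $\norm{G^N}\le\sqrt8\,2^N/N!$. Given any $k>0$, take $H=\col(I,G,\dots,G^{N-1})$, $P=\diag(1,k^2,\dots,k^{2N-2})$ and $R=0$. The left side of~\eqref{eq:hard} telescopes to
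\[
\int_0^T\big(k^{2N}\norm{(G^N\mbf u)(t)}^2-\norm{\mbf u(t)}^2\big)dt .
\]
By causality, \eqref{eq:hard} holds with $\varepsilon=1/2$ for large $N$. Thus the IQC theorem of~\cite{TSP}, with the multipliers of that paper, proves stability on every bounded interval. Yet for $k>\ln(1/r)$, inequality~\eqref{eq:LPI} is infeasible for every filter, multiplier and storage function in Definition~\ref{def:test}.

In the terminology of~\cite{LTPD}, the structured singular value of this plant is zero. Every upper bound obtained from the test in that paper is at least $1/\ln(1/r)$, which tends to infinity as $r\uparrow1$.

\subsubsection*{Example 2 (a scalar channel)}
Take~\eqref{eq:ex} with the distributed channel $C=B^T=\bmat{1&1}$. Then
\[
\norm{G}\le2\sqrt8\,\norm{B}\norm{C}<12
\]
for all $r$. The small-gain theorem gives $\kst\ge1/12$. For $r\ge e^{-1/12}$, Theorem~\ref{thm:main} gives $\kPI=\ln(1/r)$. As $r\uparrow1$, the unscaled small-gain theorem therefore outperforms the test by an arbitrarily large factor, even if the test is optimized over all foldings.

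\subsubsection*{Example 3 (arbitrary speeds)}
The gap does not depend on equality of the travel times. There are a real $6\times6$ matrix $\Gamma_0$ with $\rho_2(\Gamma_0)=1$ and a number $\omega>1$ such that $I-\Gamma_0\Theta$ is invertible for every complex diagonal $\Theta$ with $\norm{\Theta}\le\omega$. See~\cite[Counterexample~1]{Troeng}, and earlier~\cite{CBA}.

Take any six distinct nonzero constant speeds, with $M=0$, $B=C=I$ and $\Gamma=r\Gamma_0$, $0<r<1$. Let $|\delta|\le\ln\omega/\max_jT_j$. By compactness, the matrices $I-\Gamma\diag(e^{(\delta-z)T_j})$ have uniformly bounded inverses on $\operatorname{Re}z\ge0$. Solving $(z-A_\delta)\x=\mbf f$ component by component shows that the resolvent is uniformly bounded there. By the Gearhart-Pr\"uss theorem~\cite[Sec.~V.1]{EN}, $S_\delta$ is exponentially stable.

On the other hand, $r=\rho_2(\Gamma)\le\varrho(k)\norm{E(k)^{-1}}$. Thus
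\[
\kst\ge\frac{\ln\omega}{\max_jT_j},\qquad \kPI\le\frac{\ln(1/r)}{\min_jT_j}.
\]
For every such choice of speeds, $\kst/\kPI\to\infty$ as $r\uparrow1$.

\textbf{Remark:} The upper bounds concern the standard PIE of the plant and, in Corollary~\ref{cor:fold}, its foldings. We make no claim about other realizations of the same input-output map. For instance, in Example~1 one could reparametrize the second component and its channel alone so that the two speeds agree. This is not a folding, and in Example~2 it would take $B$ and $C$ out of $\Pi_4$.

\section{Conclusion}
We computed the best margin of the PIE-based IQC test for one real parameter, for strictly hyperbolic plants with polynomial coefficients whose nominal dynamics are stable and satisfy the boundary scaling condition. With a bounded finite-dimensional channel, the test attains the true margin. With a distributed channel, it attains exactly $\min\{\kst,k_\varrho\}$, which can be arbitrarily small even when the true margin is infinite. Copies of the plant, constant scalings and polynomial kernels already reach this value. An improvement must therefore leave the class of Definition~\ref{def:test}, for example by changing the realization of the plant or by using storage functions which couple distinct points with infinite rank.

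\end{document}
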